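\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ric}{\mathcal{R}}

\title{\bf Tracking and Recovery for Scalar Controls with Extended Noisy Memory of Convolution Type and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies the sum $\M u(t)=\int_0^t\phi(t-s)u(s)ds+\int_0^t\psi(t-s)u(s)dW(s)$ of the extended distributed delay and the extended noisy memory of an unconstrained scalar control, with deterministic kernels and a one-dimensional Brownian filtration. By analogy with the invertibility of ARMA models, we ask whether $\M u$ can approximate every adapted process, and whether $u$ can be stably recovered from $\M u$. If the kernels do not both vanish near the origin, exactly one of two things happens. Either $\M$ has dense range on every finite horizon, or the mean-square norm of $\M u$ controls that of $u$ away from the terminal time. If the Laplace transform of $\phi$ has a polynomial lower bound and $\psi$ has some positive Sobolev regularity, the first case occurs if and only if an explicit Osgood integral diverges. Continuity of $\psi$ is not enough for this criterion. For $\phi\equiv1$ and $\psi(0)=0$, the borderline is $\psi'(t)=(t\log\frac1t\log\log\frac1t\cdots)^{-1/2}$, which is not square integrable, and the constant in front of it is sharp. Finally, the approximate controllability of two scalar nonlinear systems with extended mixed delays and an adjoint equation with Malliavin derivatives are treated as applications.

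\section{Introduction}

In many control systems a decision acts through its accumulated past, and the accumulation is itself perturbed by noise. Dahl et al. \cite{DMOR16} introduced the noisy memory of the state and derived a maximum principle by Malliavin calculus. In 2026, Li and Shi \cite{LS26} let the control enter through an \emph{extended distributed delay} and an \emph{extended noisy memory}. For convolution kernels these are
\begin{equation}\label{memory}
\nu(t):=\int_0^t\phi(t-s)u(s)ds,\qquad \lambda(t):=\int_0^t\psi(t-s)u(s)dW(s).
\end{equation}
Their motivation is the \emph{autoregressive moving average} (ARMA, in short) model. That model comes with a root condition on the moving average polynomial, under which the filter can be causally inverted. The condition is recalled in \cite{LS26}, but its counterpart for (\ref{memory}) is not considered there or, to our knowledge, elsewhere.

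Without noise, the answer is classical. By the theorem of Titchmarsh \cite{T26}, convolution with $\phi$ has dense range on a finite interval unless $\phi$ vanishes near zero. It is also compact, so the input can never be recovered stably. On the half-line, the range is dense exactly when the Laplace transform of $\phi$ is outer (Lax \cite{L59}). Kwakernaak and Sivan \cite{KS72} related such minimum phase conditions to the accuracy attainable with cheap control.

Noise that depends on the control changes the picture. For linear stochastic differential equations, Peng \cite{P94} characterized exact terminal controllability by a rank condition, and Buckdahn et al. \cite{BQT06} studied approximate controllability. Chen et al. \cite{CLZ98} showed that a controlled diffusion acts as a hidden penalty on the control. For stochastic Volterra equations, Abi Jaber et al. \cite{AMP21} and Wang et al. \cite{WYZ23} solved \emph{linear-quadratic} (LQ, in short) problems with positive control weight. The closest work to ours is that of Hamaguchi and Wang \cite{HW24}. They allowed indefinite weights, characterized optimal causal feedbacks by a Riccati--Volterra equation, and proved that its strongly regular solvability is equivalent to uniform convexity of the cost. The problem below has zero control weight and is never uniformly convex, and these results do not say for which kernels its value is zero.

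Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. Let $\U_T$ be the space of real progressively measurable processes with $\|u\|_T^2:=\E\int_0^T|u(t)|^2dt<\infty$, and put $\M u:=\nu+\lambda$.

\smallskip
\textbf{Problem (T)}: For which kernels is $\inf_{u\in\U_T}\|\M u-f\|_T=0$ for all $f\in\U_T$? For which kernels does $\M u$ determine $u$ in a stable way?
\smallskip

If $\psi=\phi*\chi$ with $\chi$ locally square integrable, then $\M$ is the composition of a convolution with an invertible stochastic Volterra operator. One might therefore expect square integrability of the quotient $\chi$ near zero to be the answer, but this is not so. Our contributions, all for scalar controls and deterministic convolution kernels, are the following.

(1) An alternative holds for all $\phi\in L^1_{\rm loc}$ and $\psi\in L^2_{\rm loc}$ that do not both vanish near zero. Either every process can be tracked, or $\|u\|_{T'}\le C\|\M u\|_T$ whenever $T'<T$. In the second case the noise makes deconvolution stable, and no nonzero deterministic signal can be tracked. Only the behaviour of the kernels near zero matters (Theorem \ref{alt}).

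(2) The alternative is decided explicitly when $\hat\phi$ has a polynomial lower bound in a right half-plane and $\psi$ has some Sobolev regularity. Tracking holds if and only if
\[
\int^\infty\frac{dR}{R\,\Gamma(R)}=\infty,\qquad
\Gamma(R):=\inf\Big\{\gamma\ge\gamma_0:\ \frac1{2\pi}\int_{-R}^R\Big|\frac{\hat\psi}{\hat\phi}(\gamma+i\xi)\Big|^2d\xi\le1\Big\},
\]
where $\gamma_0$ is the abscissa of that half-plane (Theorem \ref{osgood}).

(3) The critical quotient is found. For $\phi\equiv1$, and for a class of other kernels, it is $(t\log\frac1t\log\log\frac1t\cdots)^{-1/2}$. Multiplying it by $c$ gives tracking exactly when $|c|\le1$, however short the horizon is (Theorem \ref{critical}).

The method is to reduce Problem (T) to uniqueness for a scalar deterministic equation. The idea of deciding such a question by comparison functions and an Osgood integral is familiar for equations of the form $p=k*G(p)$; see Gripenberg \cite{G81} and Bushell and Okrasi\'nski \cite{BO90}. Our equation is not of that form, and we construct the comparison functions directly.

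The paper is organized as follows. Section 2 contains definitions and two classical facts. Section 3 proves the alternative and a root condition on the half-line. Section 4 proves the Osgood criterion, and Section 5 treats the critical kernels. Section 6 gives applications, and Section 7 concludes.

Throughout, $\phi*g(t)=\int_0^t\phi(t-s)g(s)ds$ and $\hat g(z)=\int_0^\infty e^{-zt}g(t)dt$. We regard $L^2(0,T)$ as a subspace of $\U_T$, so that $\|g\|_T$ is also the norm of $L^2(0,T)$. The indicator function is $\mathbb I$, and the constant $C$ may change from line to line.

\section{Problem statement and preliminaries}

On finite horizons we always assume the following.

\smallskip
(\textbf{H2.1}) $\phi\in L^1_{\rm loc}[0,\infty)$ and $\psi\in L^2_{\rm loc}[0,\infty)$ are real and deterministic, and there is no interval $(0,h)$ on which both vanish a.e.
\smallskip

Young's inequality and It\^o's isometry give $\|\M u\|_T\le(\|\phi\|_{L^1(0,T)}+\|\psi\|_T)\|u\|_T$. We call the pair $(\phi,\psi)$ \emph{tracking} if $\M\U_T$ is dense in $\U_T$ for every finite $T$. We call it \emph{recovering} if for all $0<T'<T<\infty$ there is a constant $C$ such that
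\begin{equation}\label{recover}
\|u\|_{T'}\le C\|\M u\|_T,\qquad \forall u\in\U_T.
\end{equation}
Controls supported in $(T-h,T)$ with $h$ small show that (\ref{recover}) never holds with $T'=T$.

The first fact is the martingale representation that underlies the M-solutions of Yong \cite{Y08}.

\begin{mypro}\label{mrt}
Every $u\in\U_T$ has a unique representation
\begin{equation}\label{rep}
u(t)=v(t)-\int_0^tg_s(t-s)dW(s),\qquad a.e.\ t\in[0,T],
\end{equation}
where $v=\E u$, the process $s\mapsto g_s\in L^2(0,T-s)$ is progressively measurable, and $\E\int_0^T\|g_s\|^2_{T-s}ds<\infty$.
\end{mypro}

Indeed, $(v,g)\mapsto u$ is an isometry, and its range contains all elementary processes by It\^o's representation theorem.

\begin{mypro}\label{titch}
(see \cite{T26}) If $\phi,y\in L^1(0,h)$ and $\phi*y=0$ a.e. on $(0,h)$, then $\phi=0$ a.e. on $(0,h_1)$ and $y=0$ a.e. on $(0,h_2)$ for some $h_1,h_2\ge0$ with $h_1+h_2\ge h$.
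\end{mypro}

A function $y$ orthogonal to $\phi*L^2(0,h)$ satisfies $\phi*y(h-\cdot)=0$ on $(0,h)$. Hence $\phi*L^2(0,h)$ is dense in $L^2(0,h)$ unless $\phi$ vanishes a.e. near zero.

\section{Transform the tracking problem into a scalar equation}

Let $\mathcal P_T$ be the set of nondecreasing functions $p:(0,T]\to[0,\infty)$. For $p\in\mathcal P_T$ and $\tau\in(0,T]$, define
\begin{equation}\label{ric}
J_p(\tau,g):=\|\psi-\phi*g\|_\tau^2+\int_0^\tau p(\tau-r)g(r)^2dr,\qquad
\Ric[p](\tau):=\inf_{g\in L^2(0,\tau)}J_p(\tau,g).
\end{equation}
The meaning is as follows. A unit control applied with time $\tau$ remaining injects noise with profile $\psi$. The controller can offset it by a later response $-g$, but that response injects noise in turn, at the price $p$.

\begin{mylem}\label{lower}
Let $p\in\mathcal P_T$, $f\in L^2(0,T)$, $u\in\U_T$ and $v=\E u$. Then
\begin{equation}\label{low}
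\|\M u-f\|_T^2\ge\|\phi*v-f\|_T^2+\int_0^Tp(T-t)v(t)^2dt+\E\int_0^T\big(\Ric[p]-p\big)(T-t)\,u(t)^2dt.
\end{equation}
\end{mylem}

\begin{proof}
Write $u$ as in (\ref{rep}). By Young's inequality, $\int_0^t|\phi(t-s)|(\E u(s)^2)^{1/2}ds<\infty$ for a.e. $t$. So the stochastic Fubini theorem applies and gives
\[
\M u(t)=\phi*v(t)+\int_0^t\big[u(s)\psi-\phi*g_s\big](t-s)dW(s).
\]
Applying It\^o's isometry to this formula and to (\ref{rep}), we obtain
\begin{equation}\label{identity}
\begin{aligned}
&\|\M u-f\|_T^2+\E\int_0^Tp(T-t)u(t)^2dt=\|\phi*v-f\|_T^2+\int_0^Tp(T-t)v(t)^2dt\\
&\qquad+\E\int_0^T\Big\{\|u(s)\psi-\phi*g_s\|_{T-s}^2+\int_0^{T-s}p(T-s-r)g_s(r)^2dr\Big\}ds,
\end{aligned}
\end{equation}
where the norm inside the braces is taken for each fixed $\omega$. By homogeneity, the expression in braces is at least $\Ric[p](T-s)u(s)^2$.
\end{proof}

\begin{mylem}\label{upper}
Suppose that $p\in\mathcal P_T$ satisfies $p\ge\varepsilon+\Ric[p]$ for some $\varepsilon>0$. Then for every $v\in L^2(0,T)$ there is $u\in\U_T$ with $\|\M u-\phi*v\|_T^2\le p(T)\|v\|_T^2$.
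\end{mylem}

\begin{proof}
Fix a dense sequence in $L^2(0,T)$. For $s<T$, let $G_s$ be its first member with $J_p(T-s,G_s)\le p(T-s)-\varepsilon/2$. This choice is Borel in $s$, because $p$ and each $J_p(\cdot,g)$ are monotone. Put $\mathcal Gu(t):=\int_0^tG_s(t-s)u(s)dW(s)$. Then
\[
\E\int_0^Tp(T-t)|\mathcal Gu(t)|^2dt\le\Big(1-\frac{\varepsilon}{2p(T)}\Big)\E\int_0^Tp(T-s)u(s)^2ds.
\]
Since $\varepsilon\le p\le p(T)$, the map $\mathcal G$ is a strict contraction for an equivalent norm. Let $u$ solve $u=v-\mathcal Gu$. Then $g_s=u(s)G_s$ in (\ref{rep}), so the braces in (\ref{identity}) are at most $p(T-s)u(s)^2$. Taking $f=\phi*v$ completes the proof.
\end{proof}

\begin{mylem}\label{maximal}
For each $\varepsilon\ge0$ there is a nondecreasing $p_\varepsilon:(0,\infty)\to[0,\infty)$ with $p_\varepsilon=\varepsilon+\Ric[p_\varepsilon]$. It dominates on $(0,T]$ every $q\in\mathcal P_T$ with $q\le\varepsilon+\Ric[q]$. Moreover, $p_\varepsilon\downarrow p_0$ as $\varepsilon\downarrow0$, and $p_0|_{(0,h]}$ depends only on the kernels on $(0,h)$.
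\end{mylem}

\begin{proof}
The map $\Ric$ sends $\mathcal P_T$ into itself, preserves order, and satisfies $\Ric[p](\tau)\le\|\psi\|_\tau^2$. It commutes with decreasing limits, by dominated convergence and an exchange of two infima. Hence the iterates of $p\mapsto\varepsilon+\Ric[p]$, started from $\varepsilon+\|\psi\|_\tau^2$, decrease to a fixed point $p_\varepsilon$. By induction, each iterate dominates $q$, and its restriction to $(0,h]$ depends only on the kernels on $(0,h)$. The domination property shows that $p_\varepsilon$ increases with $\varepsilon$. Its limit as $\varepsilon\downarrow0$ is a fixed point of $\Ric$, so it is at most $p_0$, and therefore equals $p_0$.
\end{proof}

For $\varepsilon>0$, the function $p_\varepsilon$ plays the role of the effective control weight in the Riccati--Volterra theory of \cite{HW24}. The next theorem shows that Problem (T) depends on whether this weight survives as $\varepsilon\downarrow0$.

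\begin{mythm}\label{alt}
(Alternative) Let \textbf{(H2.1)} hold. Then $(\phi,\psi)$ is either tracking or recovering, and not both. It is recovering if and only if $p_0(\tau)>0$ for all $\tau>0$. In that case, for every finite $T$, the closure of $\M\U_T$ contains no nonzero deterministic function. Two pairs that agree near zero are of the same type.
\end{mythm}

\begin{proof}
\emph{Step 1. If $p_0(h)=0$ for some $h>0$, the pair is tracking.}
If $\phi$ vanished on some $(0,\tau)$ with $\tau\le h$, we would have $\|\psi\|_\tau^2=\Ric[p_0](\tau)=0$, contrary to \textbf{(H2.1)}. Thus $\phi*L^2(0,h)$ is dense in $L^2(0,h)$ by Proposition \ref{titch}. Apply Lemma \ref{upper} with $p_\varepsilon$ and let $\varepsilon\downarrow0$. It follows that $L^2(0,h)$ lies in the closure of $\M\U_h$.

Now suppose that $0\ne Y\in\U_T$ is orthogonal to $\M\U_T$. Let $T_1\in(0,T]$ be minimal with $Y=0$ a.e. on $(T_1,T)$, and set $T_0:=(T_1-h)^+$. Fix $s\in[T_0,T_1)$, a bounded $\mathcal F_s$-measurable $\zeta$, and $f\in L^2(0,h)$. Apply the previous paragraph to the Brownian motion $W(s+\cdot)-W(s)$, to get controls $u_n$ whose memories converge to $f$. The memory of $\zeta u_n(t-s)\mathbb I_{(s,T_1)}(t)$ vanishes before $s$ and converges to $\zeta f(t-s)$ on $(s,T_1)$. Therefore
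\[
\E\int_s^{T_1}Y(t)\,\zeta f(t-s)dt=0.
\]
Since elementary processes are dense, $Y=0$ on $(T_0,T_1)$. This contradicts the choice of $T_1$.

\emph{Step 2. If $p_0>0$ everywhere, the pair is recovering.}
Fix $T'<T$ and put
\[
h:=\frac{T-T'}2,\qquad K:=\frac{2p_0(T)}{p_0(h)},\qquad \eta:=\min\big\{\|\psi-\phi*g\|_h^2:\ \|g\|_h^2\le K\big\}.
\]
The minimum exists by weak compactness. If $\eta=0$, a minimizer $g$ gives $p_0(\tau)\le J_{p_0}(\tau,g)\le p_0(\tau)\|g\|_\tau^2$ for all $\tau\le h$, which is false for small $\tau$. So $\eta>0$.

Let $q:=p_0/2$. Since $J_q(\tau,g)=\frac12J_{p_0}(\tau,g)+\frac12\|\psi-\phi*g\|_\tau^2$, we have $\Ric[q]\ge q$ everywhere. Now let $\tau\in[2h,T]$. If $\|g\|_h^2\le K$, the same identity gives $J_q(\tau,g)\ge q(\tau)+\eta/2$. Otherwise $J_q(\tau,g)\ge q(h)K=p_0(T)\ge q(\tau)+p_0(T)/2$. Hence (\ref{low}), with $q$ in place of $p$ and $f=0$, yields
\[
\|\M u\|_T^2\ge\tfrac12\min\{\eta,p_0(T)\}\,\|u\|_{T'}^2.
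\]
Next, suppose that $\M u_n\to f\in L^2(0,T)$. By (\ref{low}) with $p=p_0$, we have $\phi*\E u_n\to f$, while $\E u_n\to0$ in $L^2(0,T')$ for each $T'<T$. Thus $f=0$.

\emph{Step 3. The two types exclude each other.}
Suppose that both hold. Given $f\in L^2(0,T)$, choose $u_n$ with $\M u_n\to f$. By (\ref{recover}), $u_n$ converges in $\U_{T'}$ to some $u$, and taking expectations gives $f=\phi*\E u$ on $(0,T')$. Then the compact operator $v\mapsto\phi*v$ maps $L^2(0,T')$ onto itself, which is impossible.

The last assertion follows from Lemma \ref{maximal}, because $p_0$ is nondecreasing.
\end{proof}

On the half-line, the same identity gives the direct counterpart of the ARMA root condition. Here $\|\cdot\|$ denotes the norm of $\U_\infty$.

\begin{mypro}\label{root}
Let $\phi\in L^1(0,\infty)$ and $\psi\in L^2(0,\infty)$. Then $\M\U_\infty$ is dense in $\U_\infty$ if and only if $\phi*L^2(0,\infty)$ is dense in $L^2(0,\infty)$ and $\psi=\phi*\chi$ for some $\chi$ with $\int_0^\infty\chi^2dt\le1$.
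\end{mypro}

\begin{proof}
The first condition is necessary because $\E\M u=\phi*\E u$. If the second fails, then $\psi$ is at a distance $d>0$ from the weakly compact set $\{\phi*g:\|g\|\le1\}$. So $\|\psi-\phi*g\|^2+d^2\|g\|^2\ge d^2$ for all $g\in L^2(0,\infty)$. The identity (\ref{identity}) holds for $T=\infty$ and $p\equiv d^2$, and it gives $\|\M u-f\|^2\ge\|\phi*v-f\|^2+d^2\|v\|^2$. For deterministic $f\ne0$, the right side is bounded away from zero.

Conversely, take $v\in L^2(0,\infty)$ and $0<\theta<1$, and solve $u(t)=v(t)-\theta\int_0^t\chi(t-s)u(s)dW(s)$ by contraction. Then $\|u\|^2\le\|v\|^2/(1-\theta^2)$, and
\[
\|\M u-\phi*v\|^2=(1-\theta)^2\|\psi\|^2\|u\|^2\to0\quad\text{as }\theta\uparrow1.
\]
So the closure of the range contains $L^2(0,\infty)$. By the shift used in Step 1, it contains all elementary processes.
\end{proof}

\begin{Remark}
The first condition says that $\hat\phi$ is outer \cite{L59}. The second is a unit bound on an $L^2$ norm, of the kind that governs mean-square stability in Appleby et al. \cite{AMR09}.
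\end{Remark}

\section{The Osgood criterion}

We now impose two assumptions. By Theorem \ref{alt}, the kernels may first be modified outside any neighbourhood of zero.

\smallskip
(\textbf{H4.1}) There are $\gamma_0\ge1$, $c_0>0$ and an integer $N\ge1$ such that $e^{-\gamma_0t}\phi\in L^1(0,\infty)$, $e^{-\gamma_0t}\psi\in L^2(0,\infty)$, and $|\hat\phi(z)|\ge c_0|z|^{-N}$ for ${\rm Re}\,z\ge\gamma_0$.

(\textbf{H4.2}) There is $\alpha\in(0,1]$ such that $\int_{\mathbb R}|\gamma_0+i\xi|^{2\alpha}|\hat\psi(\gamma_0+i\xi)|^2d\xi<\infty$.
\smallskip

These cover fractional kernels. After a smooth cut-off, they also cover every $C^1$ kernel $\phi$ with $\phi(0)\ne0$, together with every $\psi$ that is H\"older continuous or of bounded variation. Under \textbf{(H4.1)}, $\hat\phi$ does not decay exponentially on the real axis. So $\phi$ does not vanish near zero, and \textbf{(H2.1)} holds.

For a function $g$ on $(0,\infty)$ and a function $G$ on the half-plane, write
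\[
|g|_\gamma^2:=\int_0^\infty e^{-2\gamma t}g(t)^2dt,\qquad [G]_{\gamma,R}^2:=\frac1{2\pi}\int_{-R}^R|G(\gamma+i\xi)|^2d\xi.
\]
By Plancherel's theorem, $|g|_\gamma=[\hat g]_{\gamma,\infty}$. Define
\begin{equation}\label{Gamma}
Q:=\hat\psi/\hat\phi,\qquad\Gamma(R):=\inf\big\{\gamma\ge\gamma_0:[Q]_{\gamma,R}\le1\big\},\qquad
\mathcal O:=\int_1^\infty\frac{dR}{R\,\Gamma(R)},
\end{equation}
with $\inf\emptyset=\infty$. The function $\Gamma$ is nondecreasing. When it is finite the infimum is attained, since $[Q]_{\gamma,R}$ is continuous in $\gamma$. In words, $\Gamma(R)$ is the discount rate needed for the frequencies below $R$ to satisfy the bound of Proposition \ref{root}.

\subsection{Two estimates for the deterministic problem}

\begin{mylem}\label{lemA}
Let \textbf{(H4.1)} and \textbf{(H4.2)} hold, let $\Gamma$ be finite everywhere, and fix $T$. Put $m:=3(N+1)/\alpha$ and $\Lambda(a):=\Gamma(a^{-m})$. There are $a_0,c_1>0$ such that for each $a\in(0,a_0]$ some function $g_a$ satisfies
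\[
\|\psi-\phi*g_a\|_T^2+a|g_a|_{\Lambda(a)}^2\le a-c_1a^2.
\]
\end{mylem}

\begin{proof}
For $a<1$, let $R:=a^{-m}$, $\rho:=R^{1/(2N+2)}$ and $k(z):=(\rho/(\rho+z))^{N+1}$. Then $R^{-1}\le a^3$ and $\rho^{-2\alpha}=a^3$. For ${\rm Re}\,z\ge\gamma_0$,
\[
|k(z)|\le1,\qquad\Big|\frac{k(z)}{\hat\phi(z)}\Big|\le\frac{\sqrt R}{c_0|z|},\qquad
|1-k(z)|\le\frac{(N+1)|z|}{|z+\rho|}\le(N+1)\Big(\frac{|z|}\rho\Big)^\alpha.
\]
By the second bound and the Paley--Wiener theorem, $kQ=\hat g$ for a real $g$ with $|g|_{\gamma_0}<\infty$. Let $\gamma:=\Gamma(R)$. Using the first bound for $|\xi|\le R$ and the second for $|\xi|>R$, we get
\[
|g|_\gamma^2\le[Q]_{\gamma,R}^2+c_0^{-2}R^{-1}|\psi|_{\gamma_0}^2\le1+Ca^3.
\]
The transform of $\psi-\phi*g$ is $(1-k)\hat\psi$. So the third bound and \textbf{(H4.2)} give $\|\psi-\phi*g\|_T^2\le Ca^3$.

Put $B:=1+\|\psi\|_T^2$, $\theta:=a/(4B)$ and $g_a:=(1-\theta)g$. Since $\psi-\phi*g_a=\theta\psi+(1-\theta)(\psi-\phi*g)$,
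\[
\|\psi-\phi*g_a\|_T^2+a|g_a|_\gamma^2\le2B\theta^2+a(1-\theta)+Ca^3=a-\frac{a^2}{8B}+Ca^3.
\]
Here $C$ does not depend on $a$, and the claim follows.
\end{proof}

\begin{mylem}\label{lemB}
Let \textbf{(H4.1)} hold. There is $R_*$ with the following property. If
\[
R\ge R_*,\quad 2\gamma_0\le\gamma\le R,\quad\gamma<\Gamma(R),\quad\gamma H\ge(2N+4)\log R,\quad0<a\le R^{-2N-4},
\]
then every $g\in L^2(0,H)$ satisfies
\[
\|\psi-\phi*g\|_H^2+a\int_0^He^{-\gamma r}g(r)^2dr\ge a.
\]
\end{mylem}

\begin{proof}
Suppose that some $g$ violates the inequality. Extend it by zero, and put $d:=\psi-\phi*g$ on $(0,\infty)$. Then $|g|_{\gamma/2}\le1$ and $\|d\|_H\le R^{-N-2}$. By Young's inequality, $|d|_{\gamma/2}\le|\psi|_{\gamma_0}+\int_0^\infty e^{-\gamma_0t}|\phi(t)|dt$. Hence
\[
|d|_\gamma\le\|d\|_H+e^{-\gamma H/2}|d|_{\gamma/2}\le CR^{-N-2},
\]
where $C$ depends only on the data in \textbf{(H4.1)}. Since $|\gamma+i\xi|\le2R$ for $|\xi|\le R$, we obtain
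\begin{equation}\label{resid}
[\hat d/\hat\phi]_{\gamma,R}\le c_0^{-1}(2R)^N|d|_\gamma\le CR^{-2}.
\end{equation}

Next, $[\hat g]_{\gamma,R}$ is the supremum of $|\int_0^\infty e^{-\gamma t}g\bar w\,dt|$ over unit vectors $w\in L^2(\mathbb R)$ whose Fourier transform is supported in $[-R,R]$. Such $w$ satisfy $|w|^2\le R/\pi$ pointwise, so $\int_0^{1/R}|w|^2dt\le1/2$. As $\gamma\ge2$, for $R\ge2$ this gives
\[
\int_0^\infty e^{-\gamma t}|w|^2dt\le\frac{1+e^{-2/R}}2\le1-\frac1{2R}.
\]
By the Cauchy--Schwarz inequality and $|g|_{\gamma/2}\le1$, it follows that $[\hat g]_{\gamma,R}\le1-1/(4R)$.

Finally, $Q=\hat g+\hat d/\hat\phi$. With (\ref{resid}) we get $[Q]_{\gamma,R}\le1-1/(4R)+CR^{-2}\le1$ for large $R$. This contradicts $\gamma<\Gamma(R)$.
\end{proof}

\subsection{Necessary and sufficient condition}

\begin{mythm}\label{osgood}
(Osgood criterion) Let \textbf{(H4.1)} and \textbf{(H4.2)} hold. Then $(\phi,\psi)$ is tracking if $\mathcal O=\infty$, and recovering if $\mathcal O<\infty$. The second assertion does not need \textbf{(H4.2)}.
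\end{mythm}

\begin{proof}
\emph{Step 1. Suppose that $\mathcal O=\infty$.} Then $\Gamma$ is finite everywhere. The function $\Lambda$ of Lemma \ref{lemA} is nonincreasing, and the substitution $R=a^{-m}$ gives $\int_{0+}da/(a\Lambda(a))=\infty$. So for each $a_1\in(0,a_0]$, the formula
\[
\int_{p(\tau)}^{a_1}\frac{da}{2a\Lambda(a)}=T-\tau,\qquad\tau\in[0,T],
\]
defines an increasing function $p$ with $p(0)>0$ and $p(T)=a_1$. For $0\le r\le\tau$,
\[
r=\int_{p(\tau-r)}^{p(\tau)}\frac{da}{2a\Lambda(a)}\le\frac1{2\Lambda(p(\tau))}\log\frac{p(\tau)}{p(\tau-r)}.
\]
With $a:=p(\tau)$, this says that $p(\tau-r)\le ae^{-2\Lambda(a)r}$. Lemma \ref{lemA} now gives
\[
\Ric[p](\tau)\le J_p(\tau,g_a)\le a-c_1a^2\le p(\tau)-c_1p(0)^2.
\]
By Lemma \ref{upper}, the squared distance from $\phi*1$ to $\M\U_T$ is at most $a_1T$. Since $a_1$ is arbitrarily small, the nonzero function $\phi*1$ lies in the closure of the range. By Theorem \ref{alt}, the pair is tracking.

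\emph{Step 2. Suppose that $\mathcal O<\infty$.} For $j\ge1$, put $R_j:=\exp(2^j)$ and $\gamma_j:=\min\{\Gamma(R_j)/2,R_j\}$. The sequence $\gamma_j$ is nondecreasing, and
\[
\frac{2^{j-1}}{\Gamma(R_j)}\le\int_{R_{j-1}}^{R_j}\frac{dR}{R\,\Gamma(R)},\qquad j\ge2.
\]
Hence $\sum_j2^j/\gamma_j<\infty$. Choose $j_0\ge1$ with $R_{j_0}\ge R_*$ and $\gamma_{j_0}\ge2\gamma_0$. Set
\[
K:=4N+8,\qquad L_j:=K2^j/\gamma_j,\qquad\tau_j:=\sum_{i\ge j}L_i,
\]
and define $q$ on $(0,\tau_{j_0}]$ by
\[
q(\tau):=\exp\big(-K2^j-\gamma_j(\tau_j-\tau)\big),\qquad\tau\in[\tau_{j+1},\tau_j],\ j\ge j_0.
\]
This function is continuous, positive and increasing.

Fix $\tau\in(\tau_{j+1},\tau_j]$, and take $R=R_{j+1}$, $\gamma=\gamma_{j+1}$, $H=L_{j+1}$ and $a=q(\tau)$. Then $\gamma H=K\log R$ and $a\le e^{-K2^j}=R^{-2N-4}$, so Lemma \ref{lemB} applies. Moreover, $[\tau-H,\tau]\subset[\tau_{j+2},\tau_j]$, where the slope of $\log q$ is at most $\gamma$. Thus $q(\tau-r)\ge ae^{-\gamma r}$ for $0\le r\le H$, and Lemma \ref{lemB} gives $J_q(\tau,g)\ge q(\tau)$ for all $g$.

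We have shown that $q\le\Ric[q]$. By Lemma \ref{maximal}, $p_0\ge q>0$ near zero, and hence $p_0>0$ everywhere. By Theorem \ref{alt}, the pair is recovering.
\end{proof}

\begin{Remark}
Let $\phi(t)=t^{\beta_1-1}$ and $\psi(t)=ct^{\beta_2-1}$, with $\beta_1>0$, $\beta_2>1/2$ and $c\ne0$. Then $Q(z)=c'z^{\beta_1-\beta_2}$ with $c'\neq0$. If $\beta_2>\beta_1+1/2$, then $\Gamma$ is bounded and the pair is tracking. Otherwise $[Q]_{\gamma,R}^2\ge\pi^{-1}c'^2\log(1+R/\gamma)$, so $\Gamma$ grows at least linearly and the pair is recovering. Since only the behaviour near zero matters, the moving windows $\phi=\mathbb I_{[0,\delta]}$, $\psi=c\,\mathbb I_{[0,\delta]}$ form a recovering pair for every $c\ne0$.
\end{Remark}

\section{The critical kernel}

Define $F(x):=x$ for $1\le x\le e$, and $F(x):=xF(\log x)$ for $x>e$. This function is a known borderline example for the logarithmic convergence tests; it appears, for instance, in Problem A4 of the 2008 Putnam competition. For $0<t\le1$, put
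\[
\chi_*(t):=\frac1{t\sqrt{F(1/t)}}=\Big(t\,\log\frac1t\,\log\log\frac1t\cdots\Big)^{-1/2},
\]
where the product contains those iterated logarithms that exceed one.

The function $\ell(x):=xF'(x)/F(x)$ equals $1$ on $(1,e)$ and satisfies $\ell(x)=1+\ell(\log x)/\log x$ a.e. on $(e,\infty)$. By induction, $1\le\ell\le2$. Hence $x\le F(x)\le x^2$, and $x^2/F(x)$ is nondecreasing. In particular, $\chi_*$ is nonincreasing and $\chi_*(t)\le t^{-1/2}$. With $A(x):=\int_1^xdy/F(y)$, changes of variables give
\begin{equation}\label{abel}
A(e^x)=A(x)+1,\qquad\int_r^h\chi_*(t)^2dt=A(1/r)-A(1/h).
\end{equation}
Thus $\chi_*$ is not square integrable near zero.

\begin{mythm}\label{critical}
Suppose that the pair $(\phi,\phi)$ satisfies \textbf{(H4.1)} and \textbf{(H4.2)}, as it does for $\phi\equiv1$. Let $\psi\in L^2_{\rm loc}[0,\infty)$ agree with $\phi*\chi$ on $(0,h)$, where $0<h\le1$ and $\chi\in L^1(0,h)$.

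(i) If $|\chi|\le\chi_*$ on $(0,h)$, then $(\phi,\psi)$ is tracking.

(ii) If $\chi\ge c\chi_*$ on $(0,h)$ for some $c>1$, then $(\phi,\psi)$ is recovering.
\end{mythm}

\begin{proof}
Extend $\chi$ by zero. By Theorem \ref{alt}, we may take $\psi=\phi*\chi$ everywhere. Since $\hat\chi$ is bounded, \textbf{(H4.1)} and \textbf{(H4.2)} hold, and $Q=\hat\chi$. Let $R$ be large.

(i) Put $y:=2\log R$ and $r:=R^{-2}=e^{-y}$. By (\ref{abel}), $\int_y^{e^y}dx/F(x)=1$. Using the monotonicity of $x^2/F(x)$, we find
\[
\begin{aligned}
\int_r^1e^{-2yt}\chi_*(t)^2dt&=\int_1^{e^y}\frac{e^{-2y/x}}{F(x)}dx
\le1+\int_1^y\frac{e^{-2y/x}}{F(x)}dx-\int_y^{2y}\frac{1-e^{-1}}{F(x)}dx\\
&\le1+\frac{y^2}{F(y)}\Big(\frac{e^{-2}}{2y}-\frac{1-e^{-1}}{2y}\Big)\le1-\frac1{5y}.
\end{aligned}
\]
The transform of $\chi\mathbb I_{(0,r)}$ is bounded by $2\sqrt r=2/R$. Therefore $[Q]_{y,R}\le1-1/(10y)+2R^{-1/2}\le1$. Hence $\Gamma(R)\le2\log R$ for large $R$, and $\mathcal O=\infty$.

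(ii) Put $y:=\log R$, let $\gamma_0\le\gamma\le y^2$, and set $G(t):=e^{-\gamma t}\chi_*(t)\mathbb I_{(R^{-1/2},\,y^{-3})}(t)$. Then $e^{-\gamma t}\chi\ge cG\ge0$. Let $K_R\ge0$ be the Fej\'er kernel, whose Fourier transform is $(1-|\xi|/R)^+$. With convolutions taken on $\mathbb R$,
\[
[Q]_{\gamma,R}\ge\|K_R*(e^{-\gamma t}\chi)\|_{L^2(\mathbb R)}\ge c\|K_R*G\|_{L^2(\mathbb R)}.
\]
The total variation of $G$ is at most $2R^{1/4}$, so its Fourier transform is bounded by $2R^{1/4}/|\xi|$. Consequently $\|G-K_R*G\|_{L^2(\mathbb R)}^2\le CR^{-1/2}$. On the other hand, (\ref{abel}) gives
\[
\|G\|_{L^2(\mathbb R)}^2\ge e^{-2/y}\big(1+A(y/2)-A(y^3)\big).
\]
Here $A(y^3)-A(y/2)=A(\log\log y^3)-A(\log\log(y/2))$. This tends to zero, since the last two arguments tend to infinity at a bounded distance from each other and $A'\to0$. As $c>1$, we get $[Q]_{\gamma,R}>1$ for all $\gamma\in[\gamma_0,y^2]$ once $R$ is large. Hence $\Gamma(R)\ge(\log R)^2$ for large $R$, and $\mathcal O<\infty$.
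\end{proof}

\begin{Remark}
Changing the sign of $\psi$ does not change $\Gamma$. So the bounded H\"older continuous kernels $\phi\equiv1$ and $\psi(t)=c\int_0^{t\wedge1}\chi_*(s)ds$ form a tracking pair if and only if $|c|\le1$. When $|c|>1$, shortening the horizon does not restore density of the range.
\end{Remark}

Next we show that \textbf{(H4.2)} cannot be replaced by continuity.

\begin{mypro}
For $\phi\equiv1$, there is a continuous compactly supported $\psi$ such that $\mathcal O=\infty$ and $(\phi,\psi)$ is recovering.
\end{mypro}

\begin{proof}
Take $\gamma_0=1$ and $\vartheta\in C_c^\infty(\frac12,1)$ with $\int\vartheta^2=4$. Let
\[
\psi:=\sum_{k\ge1}\psi_k,\qquad\psi_k(t):=2^{-k}\vartheta(2^kt)\sin(n_kt).
\]
The function $\psi_k$ is supported in $I_k:=(2^{-k-1},2^{-k})$, and $\psi$ is continuous. As $n_k\to\infty$, $\psi_k$ tends weakly to zero in $L^2$, while $\int\psi_k^2\to2\cdot8^{-k}$.

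We choose $n_k$ and $\gamma_k$ inductively, and put $R_k:=e^{\gamma_k}$. By weak convergence and the compactness of $g\mapsto1*g$, we can take $n_k$ so large that $[z\hat\psi_k]_{\gamma_j,R_j}\le2^{-k}$ for $1\le j<k$, and
\begin{equation}\label{osc}
\int_{I_k}|\psi_k-1*g|^2dt\ge8^{-k}\quad\text{whenever }\int_0^{2^{-k}}g^2dt\le8.
\end{equation}
Then we take $\gamma_k\ge2\gamma_{k-1}$ with $|\psi_1'+\dots+\psi_k'|_{\gamma_k}\le1/2$.

Since $Q=z\hat\psi$, these choices give $[Q]_{\gamma_k,R_k}\le1$, so $\Gamma(R_k)\le\log R_k$. Each of the disjoint intervals $(\sqrt{R_k},R_k)$ then contributes at least $1/2$ to $\mathcal O$. Hence $\mathcal O=\infty$.

Define $q(\tau):=8^{-k}$ for $\tau\in(2^{1-k},2^{2-k}]$, $k\ge1$. For such $\tau$ and $r\le2^{-k}$, we have $q(\tau-r)\ge8^{-k-1}$. So $J_q(\tau,g)\ge8^{-k}$ if $\int_0^{2^{-k}}g^2dt>8$, and (\ref{osc}) gives the same bound otherwise. Thus $q\le\Ric[q]$, and the pair is recovering by Lemma \ref{maximal} and Theorem \ref{alt}.
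\end{proof}

\section{Applications}

\subsection{Nonlinear systems with extended mixed delays}

Fix $\delta>0$. For $x\in\U_T$, extended by a constant $x_0$ on $[-\delta,0]$, collect the extended mixed delays of \cite{LS26} in the vector
\[
\Theta_x(t):=\Big(x(t),\ x(t-\delta),\ \int_0^t\phi_1(t,s)x(s)ds,\ \int_0^t\psi_1(t,s)x(s)dW(s)\Big).
\]
With $\beta\in\mathbb R$ and $u=0$ before time zero, we consider the scalar systems
\begin{align}
dx(t)&=\big[b(t,\Theta_x(t))+\beta u(t-\delta)+\nu(t)+\lambda(t)\big]dt+\sigma(t,\Theta_x(t))dW(t),\label{sys1}\\
dx(t)&=b_0(t,x(t))dt+\big[\sigma(t,\Theta_x(t))+\nu(t)+\lambda(t)\big]dW(t).\label{sys2}
\end{align}

(\textbf{H6.1}) The kernels $\phi_1,\psi_1$ are deterministic, bounded and measurable. The coefficients $b,b_0,\sigma$ are progressively measurable, uniformly Lipschitz in the state variables, and bounded when these variables are zero.

\begin{mythm}\label{app}
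Let \textbf{(H4.1)}, \textbf{(H4.2)} and \textbf{(H6.1)} hold, and let $0<T<\infty$.

(i) For fixed $x_0$, the trajectories $x^u$ of (\ref{sys1}), $u\in\U_T$, are dense in $\U_T$ if and only if $\mathcal O=\infty$. If $\mathcal O<\infty$, then for each $T'<T$ there is $C$ such that $\|u-u'\|_{T'}\le C\|x^u-x^{u'}\|_T$ for all $u,u'\in\U_T$.

(ii) The terminal values $x(T)$ of (\ref{sys2}), with $(x_0,u)$ ranging over $\mathbb R\times\U_T$, are dense in $L^2_{\mathcal F_T}(\Omega;\mathbb R)$ if and only if $\mathcal O=\infty$.
\end{mythm}

\begin{proof}
(i) Put $\mathcal Kx(t):=x_0+\int_0^tb(s,\Theta_x(s))ds+\int_0^t\sigma(s,\Theta_x(s))dW(s)$. By \textbf{(H6.1)} and It\^o's isometry,
\[
\E|\mathcal Kx(t)-\mathcal Kx'(t)|^2\le C\|x-x'\|_t^2.
\]
So $\mathcal K$ is a strict contraction for an exponentially weighted norm, and $I-\mathcal K$ is a bi-Lipschitz bijection of $\U_T$. By the stochastic Fubini theorem, (\ref{sys1}) reads $(I-\mathcal K)x=\widetilde\M u$, where $\widetilde\M$ has the kernels $1*\phi+\beta\mathbb I_{(\delta,\infty)}$ and $1*\psi$. Near zero this pair equals $(1*\phi,1*\psi)$. The latter satisfies \textbf{(H4.1)} with $N+1$ in place of $N$, satisfies \textbf{(H4.2)}, and has the same quotient $Q$. Both claims now follow from Theorems \ref{alt} and \ref{osgood}.

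(ii) Replace $\nu+\lambda$ in (\ref{sys2}) by an arbitrary $w\in\U_T$. By the same estimates, the map $(x_0,w)\mapsto x(T)$ is well defined and Lipschitz. Conversely, for $\zeta\in L^2_{\mathcal F_T}(\Omega;\mathbb R)$, the backward equation $dx=b_0(t,x)dt+ZdW$, $x(T)=\zeta$, has a unique square-integrable adapted solution, which is Lipschitz in $\zeta$ \cite{PP90}. Setting $x_0:=x(0)$ and $w:=Z-\sigma(\cdot,\Theta_x)$ gives a Lipschitz inverse. Hence the terminal values are dense exactly when $\M\U_T$ is dense, and Theorems \ref{alt} and \ref{osgood} apply.
\end{proof}

\subsection{An adjoint equation with Malliavin derivatives}

For $Y\in\U_T$, write $Y(s)=\E Y(s)+\int_0^sZ(s,t)dW(t)$. In the Clark--Ocone notation of \cite{LS26}, $Z(s,t)=\E^{\mathcal F_t}[D_tY(s)]$. Given $G\in\U_T$, consider the equation
\begin{equation}\label{adj}
\E^{\mathcal F_t}\Big[\int_t^T\phi(s-t)Y(s)ds\Big]+\int_t^T\psi(s-t)Z(s,t)ds=G(t),\qquad a.e.\ t\in[0,T].
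\end{equation}
Suppose that the control is unconstrained and enters the coefficients and the cost only through $\nu+\lambda$. Then the maximum condition of \cite[Theorem 4.1]{LS26} is (\ref{adj}) with $G=0$, where $Y$ is the derivative of the Hamiltonian in that variable. The next result says when this equation forces $Y=0$.

\begin{mypro}
Let \textbf{(H2.1)} hold. If $(\phi,\psi)$ is tracking, then (\ref{adj}) has at most one solution in $\U_T$. If it is recovering, then (\ref{adj}) has infinitely many solutions for every $G\in\U_T$ that vanishes on some interval $(T',T)$ with $T'<T$.
\end{mypro}

\begin{proof}
By Fubini's theorem and It\^o's isometry, the left side of (\ref{adj}) is $\M^*Y$. The kernel of $\M^*$ is the orthogonal complement of $\M\U_T$. By Theorem \ref{alt}, it is trivial in the tracking case and nontrivial in the recovering case. In the latter case, (\ref{recover}) shows that $\M u\mapsto\E\int_0^TGu\,dt$ is a well-defined bounded functional on the range of $\M$. The Riesz theorem then gives $Y$ with $\M^*Y=G$.
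\end{proof}

\section{Concluding remarks}

For a scalar control with deterministic convolution kernels that do not both vanish near zero, the sum of the extended distributed delay and the extended noisy memory either tracks every adapted process or determines the control stably. Under \textbf{(H4.1)} and \textbf{(H4.2)}, the integral in (\ref{Gamma}) decides which case occurs.

For general kernels, such as a kernel $\phi$ that is flat at the origin, we have only the characterization by $p_0$ in Theorem \ref{alt}. The model of \cite{LS26} also allows matrix-valued, random and non-convolution kernels, as well as constrained controls. These cases are not treated here.

\end{document}
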